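# RANDOM FOURIER AND COSINE MINORS AND THE EXACT $\ell_0$ THRESHOLD FOR GENERIC SIGNALS WITH RANDOM OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a uniformly random $m\times m$ submatrix of the discrete Fourier or cosine matrix of arbitrary size $N$ is singular with a probability that decays faster than every power of $N$, provided that $N^\gamma\le m\le N-N^\gamma$ for a fixed $\gamma>0$. For these $m$, this determines the number of outliers that $\ell_0-\ell_0$ minimization corrects if there is no further noise, the rows, the support and the outlier positions are uniformly random, and the amplitudes have a joint density. An $m$-sparse signal is recovered from $n$ measurements with $K$ outliers with overwhelming probability if $n\ge m+K+1$, and it is never the unique solution if $n\le m+K$. The proof uses the fact that a vanishing minor vanishes in all Galois conjugates of the matrix.

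## 1. INTRODUCTION

A sparse signal can often be reconstructed from a few of its Fourier coefficients, even if some of them are grossly wrong [3, 14, 16, 18]. Let $A\in\mathbb C^{n,N}$ consist of $n$ rows of one of the unitary matrices

$$F_N:=\frac1{\sqrt N}\Big(e^{-2\pi ijt/N}\Big)_{j,t=0}^{N-1},\qquad C_N:=\sqrt{\frac2N}\Big(\varepsilon_j\cos\frac{j(2t+1)\pi}{2N}\Big)_{j,t=0}^{N-1},$$

where $\varepsilon_0=1/\sqrt2$ and $\varepsilon_j=1$ otherwise. We observe

$$b:=Ax_0+e_0,$$

where the signal $x_0$ has $m$ non-zero entries and the outlier vector $e_0$ has $K$. Writing $\|\cdot\|_0$ for the number of non-zero entries, we consider

$$(\mathrm P_{0,0})\qquad \arg\min_{x,e}\ \|e\|_0+\|x\|_0\qquad\text{s.t.}\quad Ax+e=b .$$

Popilka, Setzer and Steidl [18] used this problem to find out how many outliers can be tolerated. They showed that $n\ge 2m+2K$ suffices if all square submatrices of $A$ are invertible. By Chebotarev's theorem, $F_N$ has this property for prime $N$, cf. [19]. However, it fails for $F_N$ with composite $N$ and for $C_N$ with $N\ge3$. In particular, it fails for the transforms of length $64$ from which the rows in their experiments are drawn at random. We ask what replaces Chebotarev's theorem for such matrices, and what the exact number of correctable outliers is.

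Algebraic extensions of Chebotarev's theorem concern special lengths or special index sets, cf. [8, 15, 17]. For general $N$, the question is equivalent to that of the linear independence of $m$ sines and $K$ spikes. Independence always holds if $mK<N$, cf. [6]. It holds with high probability if one of the two sets is random and $m+K\le cN/\sqrt{\log N}$, cf. [2]. The closest result is due to Tropp [21]: if both sets are random and $m+K\le c(\varepsilon)N$ with a small constant $c(\varepsilon)$, then independence fails with probability at most $\exp(-N^{1/2-\varepsilon})$. The limiting singular value distribution of random submatrices is also known, cf. [7, 9, 12], but it does not detect a rank defect of size $o(N)$. For $\ell_1-\ell_1$ minimization, a constant fraction of outliers is tolerated under randomness assumptions if $n\gtrsim m\log^2N$, cf. [14, 16]; see [4] for linear sparsity without outliers.

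In this paper, we treat square minors, i.e., the case $m+K=N$ of spikes and sines. For every length $N$, fixed $\gamma\in(0,1)$ and

$$N^\gamma\le m\le N-N^\gamma, \tag{1}$$

we prove that a uniformly random minor of order $m$ of $F_N$ or $C_N$ vanishes with probability $O(N^{-L})$ for every $L$. As a consequence, if rows and supports are uniformly random and the amplitudes have a joint density, then $(\mathrm P_{0,0})$ corrects exactly $n-m-1$ outliers. The rate matters here, since about $N$ minors have to be non-zero at once. For independent random signs, the singularity problem goes back to Komlós [11] and to Kahn, Komlós and Szemerédi [10]. In our setting a random row has only $N$ possible values, so its randomness alone cannot give a positive bound below $1/N$.

We get past this bound as follows. A singular submatrix stays singular in all Galois conjugates of the matrix, and we show that many conjugates behave like pairwise independent Gaussian matrices. If we remove $r$ random rows from a singular submatrix, then typically each of them has unusual statistics over the conjugates. Only a fraction $N^{-c}$ of all rows is unusual, where $c$ does not depend on $r$. This gives the bound $O(N^{-cr})$.

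The idea of projecting a few rows onto the orthogonal complement of the others to obtain a small, nearly Gaussian matrix is due to Tao and Vu [20], who considered independent entries. Matrix martingales were applied to randomized elimination in [13], and exchange arguments to singularity problems, e.g., in [5].

The paper is organized as follows. Section 2 states the theorem on minors and derives the $\ell_0$ threshold. In Section 3 we introduce the conjugate matrices. Section 4 controls the elimination of random rows, and Section 5 shows that the remaining vectors have Gaussian entries. The exchange argument in Section 6 completes the proof.

## 2. $\ell_0$ MINIMIZATION

We write $U|_{S,T}$ for the submatrix of $U$ with rows in $S$ and columns in $T$, and $B|_I:=B|_{I,I}$. Further, $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_j$ are the unit vectors. For matrices, $O(\cdot)$ refers to the spectral norm. Constants depend only on the parameters that are declared fixed, and $N$ is large in all proofs.

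An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-L})$ for every fixed $L$. Polynomially many such events may be intersected.

Throughout, $U$ is one of the matrices $F_N$, $C_N$ or, for $N=\tilde N^2$, one of the image transforms $F_{\tilde N}\otimes F_{\tilde N}$, $C_{\tilde N}\otimes C_{\tilde N}$.

**Theorem 2.1.** *Fix $\gamma\in(0,1)$ and $L>0$. Let $m$ fulfill (1), and let $S,T$ be independent, uniformly random sets of $m$ indices. Then*

$$\mathbb P\big(\det U|_{S,T}=0\big)\le C(\gamma,L)\,N^{-L}.$$

The proof occupies Sections 3–6. It does not give an explicit constant. The probability need not be exponentially small: if $N$ is a square and $m=\lfloor N/2\rfloor$, then the Dirac comb lies in the kernel of $F_N|_{S,T}$ with probability at least $e^{-C\sqrt N}$.

Now let $A$ consist of $n$ uniformly chosen rows of $U$. Let the support $T$ of $x_0$ and the set $\Omega$ of outlier positions be chosen independently and uniformly with $|T|=m$ and $|\Omega|=K$. Given these choices, assume that the non-zero entries of $x_0$ and $e_0$ have a joint density on $\mathbb R^{m+K}$ or on $\mathbb C^{m+K}$.

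**Theorem 2.2.** *In this model, fix $\gamma\in(0,1)$ and let $m$ fulfill (1). If $n\ge m+K+1$, then w.o.p. $(x_0,e_0)$ is the unique solution of $(\mathrm P_{0,0})$. If $n\le m+K$, then it is never the unique solution.*

*Proof.* The pair $(0,b)$ is feasible and has cost at most $n$. This proves the second assertion.

Let $n\ge m+K+1$ and choose uniformly a set $S$ of $m+1$ uncorrupted rows. Then $S$ is uniformly distributed and independent of $T$. Adding a random index to $T$, or deleting a random index from $S$, again gives uniformly distributed sets. By Theorem 2.1 with $\gamma/2$ and a union bound, w.o.p. all matrices

$$U|_{S,\,T\cup\{t\}}\quad(t\notin T),\qquad U|_{S\setminus\{j\},\,T}\quad(j\in S)$$

are invertible. Hence the set $W$ of the $m+K$ columns of $[A,\mathrm{Id}]$ indexed by $T$ and $\Omega$ is linearly independent, and it stays so if any further column is added.

Let $W'$ be a set of at most $m+K$ columns with $\operatorname{span}W\subset\operatorname{span}W'$. Then the spans coincide, so that $W'=W$. Thus the span of every other set of at most $m+K$ columns meets $\operatorname{span}W$ in a proper subspace. Almost surely $b$ avoids these finitely many subspaces, and its representation by $W$ is unique. □

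Some lower bound on $m$ is needed. For $U=F_N$ with even $N$ and $(m,K,n)=(1,0,2)$, the two rows have the same parity with probability close to $1/2$. In this case the columns $t$ and $t+N/2$ are proportional.

Some assumption on the amplitudes is needed as well. If $n=m+K+1$, then there is an $h\neq0$, supported on $T$ and two further indices, such that $Ah$ vanishes outside $\Omega$. For $e_0=Ah$, the pair $(x_0+h,0)$ is feasible and has cost at most $m+2$. Our assumption does not cover the two-valued outliers used in the experiments of [18].

## 3. CONJUGATE MATRICES

We will use two results of Tropp. The first one is the matrix Freedman inequality [23]. If Hermitian martingale differences $\Delta_l$ of order at most $N$ fulfill $\|\Delta_l\|\le w$ and $\|\sum_l\mathbb E(\Delta_l^2\mid\text{past})\|\le w^2$, then $\mathbb P(\|\sum_l\Delta_l\|\ge tw)\le2Ne^{-t^2/(2+t)}$. In particular,

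$$\Big\|\sum_l\Delta_l\Big\|\le w\log^2N\qquad\text{w.o.p.} \tag{2}$$

The second one concerns random principal submatrices [22]. Let $B$ be Hermitian of order at most $N$, with largest absolute entry $\|B\|_{\max}$ and largest Euclidean column norm $\|B\|_{\rm col}$. If $I$ contains each index independently with probability $\delta$, then for $p\ge2\log N$,

$$(\mathbb E\|B|_I\|^p)^{1/p}\le C\big(p\|B\|_{\max}+\sqrt{\delta p}\,\|B\|_{\rm col}+\delta\|B\|\big).$$

With $p=\log^2N$, Markov's inequality gives

$$\|B|_I\|\le C\big(\|B\|_{\max}\log^2N+\sqrt\delta\,\|B\|_{\rm col}\log N+\delta\|B\|\big)\qquad\text{w.o.p.} \tag{3}$$

A binomial variable with at most $N$ trials and an integer mean equals its mean with probability at least $1/(N+1)$. Therefore statements that hold w.o.p. for independent selection, such as (3), also hold for uniformly random sets of relative size $\delta$.

In the following, $\Sigma$ is a finite set with an involution $\sigma\mapsto\bar\sigma$ which is either the identity (*real case*) or has no fixed point (*complex case*). On $\mathbb C^I$ with $|I|=\nu$, let $E$ be the matrix with all entries $1/\nu$. We set $E^{\sigma\tau}:=E$ if $\tau=\bar\sigma$ and $E^{\sigma\tau}:=0$ otherwise.

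**Proposition 3.1.** *For large $N$ there are unitary matrices $U^\sigma$, $\sigma\in\Sigma$, where $N^{1/9}\le|\Sigma|\le N$, such that*

1. *$U^{\bar\sigma}=\overline{U^\sigma}$ and $|U^\sigma_{jt}|^2\le4/N$,*
2. *every vanishing minor of $U$ vanishes in each $U^\sigma$,*
3. *$\|U^\sigma\circ U^\tau-E^{\sigma\tau}\|\le N^{-1/9}$ for all $\sigma,\tau\in\Sigma$.*

*Proof.* At least $N^{1/3}$ primes up to $\sqrt N$ do not divide $2N$. For $C_N$, let $\Sigma$ consist of these primes and let $\bar\sigma=\sigma$. For $F_N$, let it consist of these primes and their negatives and let $\bar\sigma=-\sigma$. We define $U^\sigma$ by multiplying the argument of the cosine or of the exponential by $\sigma$. This permutes the columns, which gives unitarity and the first property. Up to non-zero factors of the rows, it amounts to applying an automorphism of $\mathbb Q(e^{2\pi i/(4N)})$ to all entries. This gives the second property.

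The matrix $(e^{2\pi i ajt/q})_{j,t=0}^{q-1}$ has norm $\sqrt{q\gcd(a,q)}$. For $q\in\{N,4N\}$ and $0<|a|\le2\sqrt N$, all its submatrices therefore have norm $O(N^{3/4})$. The entries of $U^\sigma\circ U^\tau$ are

$$\frac1Ne^{-2\pi i(\sigma+\tau)jt/N}\qquad\text{or}\qquad\frac{\varepsilon_j^2}N\sum_{\pm}\cos\frac{(\sigma\pm\tau)j(2t+1)\pi}{2N}.$$

Hence $U^\sigma\circ U^\tau=E^{\sigma\tau}+O(N^{-1/4})$. For the image transforms we take the Kronecker squares of the matrices belonging to $\tilde N$. There are at least $N^{1/6}$ of them, and the error is $O(N^{-1/8})$. □

Next, consider orthogonal projections $\Pi^\sigma$ of common rank $d$ on $\mathbb C^I$, where $0<d<\nu=|I|$ and $\Pi^{\bar\sigma}=\overline{\Pi^\sigma}$. We set

$$\begin{gathered}\rho:=d/\nu,\qquad s:=\rho(1-\rho),\qquad f^\sigma:=(\Pi^\sigma-\rho\,\mathrm{Id})/s=\operatorname{diag}(u^\sigma)+h^\sigma,\\ Q^{\sigma\tau}:=s\,h^\sigma\circ h^\tau,\qquad R^{\sigma\tau}:=Q^{\sigma\tau}-E^{\sigma\tau},\\ \Lambda:=\max_\sigma\|f^\sigma\|_{\max},\qquad\theta:=\max_{\sigma,\tau}\|R^{\sigma\tau}\|,\end{gathered} \tag{4}$$

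where $h^\sigma$ has zero diagonal. All these matrices are Hermitian. A family of such projections of rank $D$ on $\mathbb C^N$ is called *$c$-admissible* if

$$N^c\le|\Sigma|\le N,\qquad N^c\le D\le N-N^c,\qquad\Lambda\le N^{-c},\qquad\theta\le N^{-c}.$$

Replacing $\Pi^\sigma$ by $\mathrm{Id}-\Pi^\sigma$ changes only the sign of $f^\sigma$. Thus the complementary family is $c$-admissible too.

**Proposition 3.2.** *Let $T$ be as in Theorem 2.1, and let $\Pi^\sigma$ be the projection onto the span of the columns of $U^\sigma$ indexed by $T$. Then w.o.p. this family is $c$-admissible with $c=\min\{\gamma/3,1/10\}$.*

*Proof.* We may select the elements of $T$ independently with probability $\rho=m/N$, keeping this value of $\rho$ in (4). The variables $\chi_t:=1_{t\in T}-\rho$ have variance $s$, and $sN\ge N^\gamma/2$. With the columns $U_t^\sigma$ of $U^\sigma$ we have $sf^\sigma=\sum_t\chi_tU^\sigma_t(U^\sigma_t)^*$. Applying (2) with $w=C\sqrt{s/N}$ to the real and imaginary parts of the entries, we obtain $\Lambda=O(N^{-\gamma/2}\log^2N)$.

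Let $B_{tt'}:=(U_t^\sigma\circ U_{t'}^\tau)(U_t^\sigma\circ U_{t'}^\tau)^*$ and $W:=U^\sigma\circ U^\tau$. Since $\chi_t^2-s=(1-2\rho)\chi_t$,

$$s^2f^\sigma\circ f^\tau-sWW^*=\sum_t\chi_t\Big((1-2\rho)B_{tt}+\sum_{t'<t}\chi_{t'}(B_{tt'}+B_{t't})\Big).$$

The $B_{tt'}$ are positive semidefinite. By unitarity, $\sum_{t'}B_{tt'}$ and $\sum_{t'}B_{t't}$ are diagonal with entries at most $4/N$. Hence the bracket has norm at most $8/N$, and (2) applies again with $w=C\sqrt{s/N}$. Removing the diagonal of $sf^\sigma\circ f^\tau$ costs at most $\Lambda^2$, and $WW^*=E^{\sigma\tau}+O(N^{-1/9})$. Thus $\theta=O(N^{-\gamma/2}\log^2N+N^{-1/9})$. □

Let $V^\sigma$ be the range of $\Pi^\sigma$. We call a set $S$ of $D$ indices *singular* if the restriction map $V^\sigma\to\mathbb C^S$ is singular for every $\sigma\in\Sigma$. By Propositions 3.1 and 3.2, Theorem 2.1 follows from the next theorem by conditioning on $T$.

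**Theorem 3.3.** *Fix $c>0$. For every $c$-admissible family of rank $D$, a uniformly random set of $D$ indices is w.o.p. not singular.*

From now on a $c$-admissible family is given, and $M:=N-D$.

## 4. RANDOM ELIMINATION

We delete the indices one by one in uniformly random order. For $0\le d\le D$, let $I_d$ be the set that is left when $\nu_d:=M+d$ indices remain. Let $V_d^\sigma$ be the space of vectors in $V^\sigma$ that are supported in $I_d$. Its dimension is at least $d$. If it equals $d$ for all $\sigma$, we attach the quantities (4) to the projections of $\mathbb C^{I_d}$ onto the $V_d^\sigma$. Note that

$$\mu_d:=\frac1{s_d\nu_d}=\frac1d+\frac1M .$$

For fixed $\varepsilon\in(0,c]$ let $\kappa:=N^{-\varepsilon/6}$. We call the level $d$ *regular* if all $V^\sigma_d$ have dimension $d$, $\Lambda_d\le\kappa^2$ and $\theta_d\le\kappa$. The level $D$ is regular.

**Proposition 4.1.** *For fixed $\varepsilon\in(0,c]$, w.o.p. all levels $d$ with $N^\varepsilon\le d\le D$ are regular.*

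*Proof.* **1. One step.** Let $d\ge N^\varepsilon$ be regular, so that $1/d\le\mu\le2\kappa^6$. We omit the indices $d$ and $\sigma$ where possible. Primes refer to the level $d-1$, and $\mathbb E$ is the mean over the next deleted index $k\in I$. With $D_u:=\operatorname{diag}(u)$, the identity $\Pi^2=\Pi$ reads

$$sh^2=\mathrm{Id}+(1-2\rho)f-s(D_uh+hD_u+D_u^2). \tag{5}$$

Moreover, $sh$ is the difference of $\Pi$ and its diagonal part. Hence

$$\|sh\|\le1,\qquad s\sum_j|h_{ij}|^2=1+O(\Lambda)\le2. \tag{6}$$

By the Cauchy–Schwarz inequality, all $Q^{\sigma\tau}$ have absolute row sums, and thus norms, at most $2$.

Let $\bar\rho:=1-\rho$. Since $\Pi_{kk}=\rho(1+\bar\rho u_k)>0$, the dimension drops by one, and $\Pi'$ is the restriction of $\Pi-\Pi\mathbf e_k\mathbf e_k^*\Pi/\Pi_{kk}$ to $I'$. Set

$$w_k:=\frac{\bar\rho u_k}{1+\bar\rho u_k},\qquad z:=\sqrt{\bar\rho(1-w_k)}\;h\mathbf e_k,\qquad\alpha:=\frac s{s'}=1+\frac{1-2\rho}d+O(d^{-2}).$$

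Using $\rho-\rho'=\bar\rho/(\nu-1)$ we obtain

$$f'=(f+\xi)|_{I'},\qquad\xi:=\alpha\Big(f+\frac{\nu}{d(\nu-1)}\mathrm{Id}-zz^*\Big)-f. \tag{7}$$

Since $\bar\rho/\nu=s/d$,

$$\mathbb E\,zz^*=\frac1d(sh^2-H),\qquad H:=s\,h\operatorname{diag}(w)\,h. \tag{8}$$

**2. The entries.** Fix $p\ge4$ and let $G^{(q)}_{ij}:=s\sum_k|h_{ik}h_{kj}|^q$. By (5), (7) and (8), the leading terms of $\mathbb E\xi$ cancel, and

$$|\mathbb E\xi_{ij}|\le\frac Cd\big(\kappa^2|f_{ij}|+|H_{ij}|+\mu\big),\qquad\mathbb E|\xi_{ij}|^q\le\frac Cd\big(d^{1-q}+G_{ij}^{(q)}\big)\quad(q=2,p).$$

By Taylor's formula, $|x+\xi|^p\le|x|^p+p|x|^{p-2}\operatorname{Re}(\bar x\xi)+C(|x|^{p-2}|\xi|^2+|\xi|^p)$. Therefore

$$\mathbb E|f_{ij}+\xi_{ij}|^p-|f_{ij}|^p\le\frac Cd\Big(\kappa^2|f_{ij}|^p+|f_{ij}|^{p-1}|H_{ij}|+|f_{ij}|^{p-2}\big(\mu+G^{(2)}_{ij}\big)+G^{(p)}_{ij}+\mu^{p/2}\Big). \tag{9}$$

We estimate the right-hand side in terms of

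$$\Psi_1:=\sum_i|u_i|^p,\qquad\Psi_2:=s\sum_{i,j}|h_{ij}|^p.$$

In this step, $Q:=Q^{\sigma\bar\sigma}=(s|h_{ij}|^2)$ and $R:=Q-E$. The norm of $R$ is at most $\kappa$ on $\ell_2$ and at most $3$ on $\ell_\infty$. By the Riesz–Thorin theorem it is $o(1)$ on $\ell_p$ and on $\ell_{p/2}$.

For the diagonal entries we have $H_{ii}=(Rw)_i+\nu^{-1}\sum_kw_k$. Since $\sum_ku_k=0$, the last term has modulus at most $2\kappa^2\nu^{-1}\sum_k|u_k|$. Together with Jensen's inequality for the rows of $Q$, this yields

$$\sum_i|H_{ii}|^p=o(1)\Psi_1,\qquad\sum_i\big(G_{ii}^{(2)}\big)^{p/2}\le C\sum_{i,k}Q_{ik}|h_{ik}|^p\le C\Lambda^2\Psi_2,\qquad\sum_iG^{(p)}_{ii}\le\Lambda^p\Psi_2 .$$

For the other entries, (6) shows that the linear map $w\mapsto H$ fulfills $\|H\|_{\max}\le2\|w\|_\infty$ and $s\|H\|_F^2\le2\|w\|^2$. Interpolation gives

$$s\sum_{i,j}|H_{ij}|^p\le C\Psi_1.$$

With $g_j:=(|h_{kj}|^2)_k$ we have $G_{ij}^{(2)}=(Qg_j)_i\le|(Rg_j)_i|+2\mu$. By Hölder's inequality and (6),

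$$s\sum_{i,j}|h_{ij}|^{p-2}|(Rg_j)_i|=o(1)\Psi_2,\qquad s\sum_{i,j}G_{ij}^{(p)}=\sum_k\Big(s\sum_i|h_{ik}|^p\Big)^2\le2\Lambda^{p-2}\Psi_2 .$$

Now we sum (9) over $i=j$, and with weight $s$ over $i\ne j$. The inequalities of Hölder and Young give, with a constant $C_1\ge1$,

$$\begin{aligned}\mathbb E\Psi_1'&\le\Psi_1+d^{-1}\big(\tfrac12\Psi_1+o(1)\Psi_2\big)+CN^2\mu^{p/2},\\ \alpha\,\mathbb E\Psi_2'&\le\Psi_2+d^{-1}\big(\tfrac12\Psi_2+C_1\Psi_1\big)+CN^2\mu^{p/2}.\end{aligned}$$

Since $\alpha^{-1}\le1+2/d$, the quantity $\Psi:=\Psi_2+2C_1\Psi_1$ fulfills

$$\mathbb E\Psi'\le(1+4/d)\Psi+CN^{2-\varepsilon p/2}.$$

At the level $D$ we have $\Psi\le CN^{2-cp}$. By iteration, the expectation of $\Psi$ at any level $d\ge N^\varepsilon$, restricted to the event that all earlier levels are regular, is at most $CN^{7-\varepsilon p/2}$. Further, $\|f\|_{\max}^p\le N\Psi$. Thus $\|f\|_{\max}>\kappa^2$ occurs on this event with probability at most $CN^{8-\varepsilon p/6}$. Since $p$ is arbitrary, w.o.p. the first irregular level $d\ge N^\varepsilon$, if there is one, still fulfills $\Lambda_d\le\kappa^2$.

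**3. The matrices $R^{\sigma\tau}$.** We return to one step from a regular level and write $Q=Q^{\sigma\tau}$, $R=R^{\sigma\tau}$. By (7),

$$Q'=\alpha\,(Q-X_1-X_2+Y)|_{I'}.$$

Here $X_1:=sh^\sigma\circ z^\tau(z^\tau)^*$, the matrix $X_2$ is obtained by interchanging $\sigma$ and $\tau$, and $Y$ is the off-diagonal part of $syy^*$ with $y:=z^\sigma\circ z^\tau$.

We have $|z_i|^2\le2\kappa^4$, $\mathbb E|z_i|^2\le4/d$ and $s\|z\|^2\le4$. From $X_1=D_{z^\tau}(sh^\sigma)D_{z^\tau}^*$ and (6) we get $\|X_1\|\le2\kappa^4$ and $X_1^2\preceq2\kappa^4D_{z^\tau}D_{z^\tau}^*$. Hence $\mathbb EX_1^2=O(\kappa^4/d)$. With $D_k:=\operatorname{diag}(h^\tau\mathbf e_k)$, it also follows from (6) that

$$sh^\sigma\circ H^\tau=s\sum_kw^\tau_kD_k(sh^\sigma)D_k^*=O(\kappa^2).$$

Therefore (5) and (8) give $d\,\mathbb EX_1=(1-2\rho)Q+O(\kappa^2)$. The same estimates hold for $X_2$.

The matrix $syy^*$ is positive semidefinite of norm $O(\kappa^4)$, and

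$$\mathbb E\,syy^*=\frac{\bar\rho}d\,Q\operatorname{diag}\big((1-w^\sigma_k)(1-w^\tau_k)\big)_k\,Q=\frac{\bar\rho}dQ^2+O(\kappa^2/d).$$

Its diagonal part has mean $O(\kappa^4/d)$. Consequently $Y=O(\kappa^4)$, $\mathbb EY^2=O(\kappa^4/d)$ and

$$\mathbb E\,\alpha(Q-X_1-X_2+Y)=\alpha^{-1}Q+\frac{\bar\rho}dQ^2+O(\kappa^2/d).$$

If $\tau=\bar\sigma$, then $RE=O(\kappa^2)$ by (6). Thus in all cases $Q^2=E^{\sigma\tau}+O(\kappa^2)$. Finally, $\alpha^{-1}+\bar\rho/d=\nu/(\nu-1)+O(d^{-2})$ and $E'=\frac\nu{\nu-1}E|_{I'}$. For $\hat R_d:=R_d/s_d$ we arrive at

$$\hat R_{d-1}=\big(\hat R_d+\Delta_d/s_{d-1}\big)\big|_{I_{d-1}},$$

where $\Delta_d$ is Hermitian and

$$\mathbb E\Delta_d=O(\kappa^2/d),\qquad\Delta_d-\mathbb E\Delta_d=O(\kappa^4),\qquad\mathbb E(\Delta_d-\mathbb E\Delta_d)^2=O(\kappa^4/d).$$

We extend $\Delta_d$ by zeros to order $N$, and set it to zero from the first irregular level on. For $l\le l'\le2l$ the numbers $s_l$ and $s_{l'}$ agree up to a factor $4$. By (2), w.o.p.

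$$\big\|\hat R_l-\hat R_{l'}|_{I_l}\big\|\le C\kappa^2s_l^{-1}\log^2N\qquad\big(N^\varepsilon\le l\le l'\le\min\{2l,D\}\big) \tag{10}$$

whenever all levels before $l$ are regular.

**4. Conclusion.** Fix $d\ge N^\varepsilon$. Let $d_i:=\min\{2^id,D\}$ for $0\le i\le i_0$, where $i_0$ is minimal with $d_{i_0}=D$. Set

$$B_i:=\hat R_{d_i}-\hat R_{d_{i+1}}|_{I_{d_i}}\quad(i<i_0),\qquad B_{i_0}:=\hat R_D,$$

so that $\hat R_d=\sum_iB_i|_{I_d}$. Suppose that $d$ is the first irregular level, that $\Lambda_d\le\kappa^2$ and that (10) holds. For $l\ge d$, the entries of $\hat R_l$ are $O(\kappa^4)$ and its absolute column sums are at most $3/s_l$. Hence

$$\|B_i\|_{\max}\le C\kappa^4,\qquad\|B_i\|_{\rm col}\le C\kappa^2s_{d_i}^{-1/2},\qquad\|B_i\|\le C\kappa^2s_{d_i}^{-1}\log^2N .$$

Replace $B_i$ by zero whenever it is undefined or violates these bounds. It is determined by the deletions up to the level $d_i$. Given these, $I_d$ is a uniformly random subset of $I_{d_i}$ of relative size $\delta=\nu_d/\nu_{d_i}$. Since $\mu_d\ge\mu_{d_i}$, we have $s_d\delta\le s_{d_i}$. By (3), w.o.p. $s_d\|B_i|_{I_d}\|\le C\kappa^2\log^2N$. Summation gives $\|R_d\|\le C\kappa^2\log^3N\le\kappa$ for all $\sigma,\tau$. This contradicts the irregularity of $d$. □

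## 5. GAUSSIAN SECTIONS

First we show that the elimination makes certain mixed moments small. It is essential that the exponent in the bound does not depend on their order.

**Proposition 5.1.** *Fix $q_0\in\mathbb N$, and let $\varepsilon=c/(5q_0)$ and $d=\lceil N^\varepsilon\rceil$. Then w.o.p. the following holds for all $1\le q\le q_0$ and $\sigma_1,\dots,\sigma_q\in\Sigma$. If $v_i\in V_d^{\sigma_i}$ fulfill $v_i^{\mathrm T}v_{i'}=0$ whenever $i\neq i'$ and $\sigma_{i'}=\bar\sigma_i$, then*

$$\Big|\frac1M\sum_j\prod_{i=1}^qv_i(j)\Big|\le N^{-c/4}\prod_{i=1}^q\frac{\|v_i\|}{\sqrt M}.$$

*Proof.* It suffices to treat one tuple $(\sigma_1,\dots,\sigma_q)$. Let $\mathcal H_l$ be the space of those tensors in $V_l^{\sigma_1}\otimes\dots\otimes V_l^{\sigma_q}$ whose trace over two slots $i\ne i'$ vanishes whenever $\sigma_{i'}=\bar\sigma_i$. Let $\mathcal T_l$ be the orthogonal projection of $\sum_j\mathbf e_j^{\otimes q}$ onto $\mathcal H_l$, and let $\Gamma_l:=\|\mathcal T_l\|_F^2$. Since $v_1\otimes\dots\otimes v_q\in\mathcal H_d$, it is enough to show that w.o.p. $\Gamma_d\le N^{-c/2}M^{2-q}$.

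Consider one step from a regular level $l$, with deleted index $k$. Let $B\in V_l^\sigma\otimes V_l^\tau$ be a matrix which has trace zero if $\tau=\bar\sigma$, and let $a$ be its diagonal. Then $\|a\|^2$ is the inner product of $B$ with $\sum_ja_j\Pi^\sigma\mathbf e_j\otimes\Pi^\tau\mathbf e_j$. The squared norm of the latter tensor is

$$a^*(\Pi^\sigma\circ\Pi^\tau)a=s\,a^*R^{\sigma\tau}a+\sum_j\Pi_{jj}^\sigma\Pi_{jj}^\tau|a_j|^2\le\rho(\kappa+4\rho)\|a\|^2.$$

Thus $\|a\|^2\le\rho(\kappa+4\rho)\|B\|_F^2$, and

$$\mathbb E\frac{|B_{kk}|^2}{\Pi^\sigma_{kk}\Pi_{kk}^\tau}\le C\,\frac{\kappa+\rho}l\,\|B\|_F^2 . \tag{11}$$

Let $P_i$ act in slot $i$ as the projection onto the line through $\Pi^{\sigma_i}\mathbf e_k$. We abbreviate $\mathcal T=\mathcal T_l$ and $\Gamma=\Gamma_l$, and may assume $\Gamma>0$. The space $\mathcal H_{l-1}$ lies both in $\mathcal H_l$ and in the range of $\prod_i(\mathrm{Id}-P_i)$. Hence

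$$\Gamma_{l-1}\le\Big\|\prod_i(\mathrm{Id}-P_i)\mathcal T\Big\|_F^2=:(1-\zeta)\Gamma,\qquad0\le\zeta\le1 .$$

The $P_i$ commute, so that the Bonferroni inequalities give

$$\sum_i\|P_i\mathcal T\|_F^2-\sum_{i<i'}\|P_iP_{i'}\mathcal T\|_F^2\le\zeta\,\Gamma\le\sum_i\|P_i\mathcal T\|_F^2.$$

Fixing the indices in all slots except $i,i'$ and applying (11), we obtain

$$\mathbb E\|P_iP_{i'}\mathcal T\|_F^2\le C(\kappa+\rho)\Gamma/l.$$

Next, let $Y$ be the partial trace of $\mathcal T\mathcal T^*$ over all slots except $i$, and let $\Pi=\Pi^{\sigma_i}$. Then $Y=\Pi Y\Pi$ is positive semidefinite with trace $\Gamma$, and $\|P_i\mathcal T\|_F^2=Y_{kk}/\Pi_{kk}$. The mean of this quotient is at least $(1-\kappa^2)\Gamma/l$. By (11) for $B=Y-\Gamma\,\Pi/l$, its second moment is at most $C(\kappa+\rho)\Gamma^2/l$. Altogether,

$$\mathbb E\zeta\ge\frac ql-C\frac{\kappa+\rho}l,\qquad\mathbb E\zeta^2\le C\frac{\kappa+\rho}l .$$

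For fixed $p\in\mathbb N$ we have $(1-\zeta)^p\le1-p\zeta+p^2\zeta^2$, and therefore

$$\mathbb E\,\Gamma_{l-1}^p\le\Big(1-\frac{pq}l+C\frac{\kappa+\rho_l}l\Big)\Gamma_l^p .$$

We start the iteration at $d_*:=\min\{D,M\}\ge N^c$. If this level is regular, then Schur's inequality for entrywise products of positive semidefinite matrices yields

$$\Gamma_{d_*}\le\mathbf 1^{\mathrm T}(\Pi^{\sigma_1}\circ\dots\circ\Pi^{\sigma_q})\mathbf 1\le\nu(2\rho)^{q-1}\le CM(d_*/M)^{q-1}.$$

Moreover, $\sum_{l\le d_*}(\kappa+\rho_l)/l\le2$. Hence the $L^p$ norm of $\Gamma_d$, restricted to the event in Proposition 4.1, is at most

$$CM(d_*/M)^{q-1}(d/d_*)^q\le CM^{2-q}N^{-4c/5}.$$

Since $p$ is arbitrary, Markov's inequality finishes the proof. □

Let $\mathbb K=\mathbb R$, $\beta=1$ in the real case, and $\mathbb K=\mathbb C$, $\beta=2$ in the complex case. A *standard Gaussian* vector or matrix over $\mathbb K$ has independent centered Gaussian entries with $\mathbb E|g|^2=1$, which are circular if $\beta=2$. A random vector is *$\eta$-Gaussian* if its law has Prokhorov distance at most $\eta$ from the standard Gaussian law. Let $\Sigma_+$ contain one element of each set $\{\sigma,\bar\sigma\}$.

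Fix $r\ge2$, and let $S_0$ be a set of $D-r$ indices. A *section* at $S_0$ is a family of matrices $X^\sigma\in\mathbb K^{N,r}$, $\sigma\in\Sigma_+$, with $(X^\sigma)^*X^\sigma=M\,\mathrm{Id}$, whose columns lie in $V^\sigma$ and vanish on $S_0$. Sections exist for every $S_0$. We denote the $j$-th row of $X^\sigma$ by $x_j^\sigma$.

An index $j\notin S_0$ is *$\eta$-typical* for the section if $x_j^\sigma$ is $\eta$-Gaussian when $\sigma$ is drawn uniformly from $\Sigma_+$. We call $S_0$ *$\eta$-good* if every section at $S_0$ has the following properties:

(a) For distinct $\sigma,\tau\in\Sigma_+$, the vector $(x_j^\sigma,x_j^\tau)\in\mathbb K^{2r}$ is $\eta$-Gaussian when $j\notin S_0$ is drawn uniformly.

(b) All but at most $MN^{-c/5}$ indices $j\notin S_0$ are $\eta$-typical.

**Proposition 5.2.** *For fixed $r\ge2$ and $\eta>0$, a uniformly random set $S_0$ of $D-r$ indices is w.o.p. $\eta$-good.*

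*Proof.* Let $\mathrm{He}_q(t)=\mathbb E(t+ig)^q$ be the Hermite polynomials, where $g$ is a real standard Gaussian variable. For every $p$ there is a finite set $\Theta$ of unit vectors in $\mathbb K^r$ such that the functions

$$x\mapsto\mathrm{He}_q(\sqrt\beta\operatorname{Re}x\vartheta),\qquad0\le q\le p,\quad\vartheta\in\Theta,$$

span the real polynomials of degree at most $p$. By the method of moments, there are $p$ and $\eta'>0$ with the following property. A random vector is $\eta$-Gaussian if the non-constant functions in this list have means of modulus at most $\eta'$. The same holds for pairs of vectors and the non-constant products of two such functions, one of each vector. We fix $p$, $\eta'$ and $\Theta$.

Realize $S_0$ as the complement of $I_r$. Let $\varepsilon=c/(10p)$, $\kappa=N^{-\varepsilon/6}$ and $d=\lceil N^\varepsilon\rceil$. We assume the events of Proposition 5.1 with $q_0=2p$, and of Proposition 4.1 with both $\varepsilon$ and $\varepsilon/(6p)$. The remaining argument is deterministic.

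Take any section and let $v:=X^\sigma\vartheta$, so that $\|v\|^2=M$. Since $v\in V_{d'}^\sigma$ for $d'=\lceil\kappa^{-1/p}\rceil$, we have $|v_j|^2\le2d'$ for all $j$. Let $\omega$ be uniformly distributed on the sphere of radius $\sqrt M$ in the orthogonal complement of $v$ in $V^\sigma_d\cap\mathbb K^N$. For $j\in I_d$, the variable $\sqrt\beta\operatorname{Re}\omega_j$ is distributed like a coordinate of a uniform point on a sphere in $\mathbb R^{\beta(d-1)}$. The squared radius of this sphere is

$$\beta\big(M(\Pi^\sigma_d)_{jj}-|v_j|^2\big)=\beta d\,(1+O(\kappa^2)).$$

Thus its first $p$ moments agree with those of $g$ up to $O(\kappa^2)$. For $q\le p$ we obtain the real numbers

$$\psi_q^\sigma(j):=\mathbb E_\omega\big(\sqrt\beta\,(\operatorname{Re}v_j+i\operatorname{Re}\omega_j)\big)^q=\mathrm{He}_q(\sqrt\beta\operatorname{Re}v_j)+O(\kappa^{3/2})=O(\kappa^{-1/2}), \tag{12}$$

uniformly in $j\in I_d$.

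Now $\operatorname{Re}v+i\operatorname{Re}\omega=(z_1+z_2)/2$, where

$$z_1:=v+i\omega\in V_d^\sigma,\qquad z_2:=\bar v+i\bar\omega\in V_d^{\bar\sigma},\qquad z_1^{\mathrm T}z_2=0,\qquad\|z_1\|^2=\|z_2\|^2=2M.$$

In the real case $z_1=z_2$. Distinct elements of $\Sigma_+$ are not conjugate to each other. Hence, after expanding the powers, Proposition 5.1 gives

$$\frac1M\sum_{j\in I_d}\psi_q^\sigma(j)\,\psi_{q'}^\tau(j)=O(N^{-c/4}) \tag{13}$$

for distinct $\sigma,\tau\in\Sigma_+$ and $q,q'\le p$ with $q+q'\ge1$. Here the two factors may belong to different $\vartheta\in\Theta$.

By (12), replacing both factors by the Hermite polynomials changes (13) by $O(\kappa)$. Omitting the $d-r$ indices in $I_d\cap S_0$ changes it by $O(d/(\kappa M))=o(1)$. This proves (a).

For $q\ge1$, (12) and (13) also give

$$\frac1M\sum_{j\in I_d}\Big(\frac1{|\Sigma_+|}\sum_{\sigma\in\Sigma_+}\psi_q^\sigma(j)\Big)^2\le CN^{-c/4}+\frac C{\kappa|\Sigma_+|}=O(N^{-c/4}).$$

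So the inner mean exceeds $\eta'/2$ in modulus for only $O(MN^{-c/4})$ indices. Using (12) and taking the union over $q$ and $\vartheta$, we obtain (b). □

## 6. EXCHANGE OF ROWS

The following proposition is the reason why a singular set leaves a trace on its rows. No assumption is made on the joint law of $x$, $X$ and $Y$.

**Proposition 6.1.** *Let $r\ge2$, and let $x\in\mathbb K^{1,r}$ and $X,Y\in\mathbb K^{r,r}$ each be standard Gaussian. Let $\hat Z\in\mathbb K^{r,r}$ be independent of $Y$ with $\|\hat Z\|\le1$ and $\hat Z\mathbf e_1=0$. Then for no $i$ does*

$$(1-\|\hat Z\|)\,x=-(\hat ZY^{-1}\mathbf e_i)^*X \tag{14}$$

*hold almost surely.*

*Proof.* Assume that (14) holds almost surely. The vector $y:=Y^{-1}\mathbf e_i$ is non-zero, rotation invariant and independent of $\hat Z$. On the event $\|\hat Z\|=1$ we therefore have $\hat Zy\ne0$ almost surely. Since $X$ is almost surely invertible, (14) shows that this event has probability zero. Thus $x=-(Zy)^*X$ with $Z:=\hat Z/(1-\|\hat Z\|)$.

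Let $\delta$ be the distance of $y/\|y\|$ from $\mathbb K\mathb f e_1$, the first coordinate axis. Since $Z\mathbf e_1=0$,

$$\|x\|\le\delta\,\|Z\|\,\|y\|\,\|X\|.$$

The variable $\delta$ is independent of $\|Z\|\|y\|$, and $\mathbb P(\delta\le t)\ge c_rt^{\beta(r-1)}$ for $0<t<1$ with some $c_r>0$. Choose $t_0$ with $\mathbb P(\|Z\|\|y\|\le t_0)\ge1/2$. Then

$$\mathbb P\big(\|x\|\le t_0\,t\log(1/t)\big)\ge\tfrac12c_rt^{\beta(r-1)}-\mathbb P\big(\|X\|>\log(1/t)\big).$$

As $t\to0$, the last probability decays faster than every power of $t$. But $x$ is standard Gaussian, so the left-hand side is $O((t\log(1/t))^{\beta r})$. This is a contradiction. □

Fix $r\ge2$. Choose uniformly a set $S$ of $D$ indices, a tuple $J=(j_1,\dots,j_r)$ of distinct indices in $S$, and a tuple $J'$ of $r$ distinct indices outside $S$. Let

$$S_0:=S\setminus J,\qquad S_1:=\{0,\dots,N-1\}\setminus(S\cup J').$$

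These sets are uniformly distributed with $D-r$ and $M-r$ elements, respectively. For $S_1$, sections and goodness always refer to the complementary family $\mathrm{Id}-\Pi^\sigma$. Let $\mathcal G$ be the event that $S_0$ and $S_1$ are $\eta$-good. For each possible $S_0$ we fix a section $(X^\sigma)$ that depends only on $S_0$. Typical indices refer to this section.

**Proposition 6.2.** *There are $\eta>0$ and $N_0$, depending only on $r$ and $c$, such that for $N\ge N_0$, every singular set $S$ and every $i\le r$,*

$$\mathbb P\big(\mathcal G\text{ holds and }j_i\text{ is }\eta\text{-typical}\ \big|\ S\big)\le\frac1{2r}.$$

*Proof.* Let $S$ be singular. Then each $(V^\sigma)^\perp$ contains a non-zero vector of $\mathbb K^N$ supported in $S$. Hence there is a section $(Y^\sigma)$ at $S_1$, depending only on $S$ and $J'$, such that the first column of every $Y^\sigma$ is supported in $S$. Write $X^\sigma_J$ for the $r\times r$ matrix formed by the rows of $X^\sigma$ in $J$, and likewise in the other cases. Set

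$$Z^\sigma:=Y^\sigma_{J'},\qquad\hat Z^\sigma:=Z^\sigma/(1+\|Z^\sigma\|).$$

Then $\hat Z^\sigma\mathbf e_1=0$. The columns of $X^\sigma$ and $Y^\sigma$ are orthogonal, and their supports meet only in $J\cup J'$. Therefore $(Y_J^\sigma)^*X_J^\sigma=-(Z^\sigma)^*X_{J'}^\sigma$. If $Y_J^\sigma$ is invertible, this gives

$$(1-\|\hat Z^\sigma\|)\,x_{j_i}^\sigma=-\big(\hat Z^\sigma(Y_J^\sigma)^{-1}\mathbf e_i\big)^*X^\sigma_{J'}. \tag{15}$$

Assume that the assertion is false. Then there is a sequence of counterexamples with $\eta\to0$ and $N\to\infty$, in which we may take $i$ and $\mathbb K$ constant.

Given $S$ and $J$, the tuple $J'$ has total variation distance $o(1)$ from $r$ independent uniform indices outside $S_0$. If $S_0$ is good, property (a) shows that $(X_{J'}^\sigma,X_{J'}^\tau)$ converges in law to a pair of independent standard Gaussian matrices, uniformly over distinct $\sigma,\tau\in\Sigma_+$. In the same way, given $S$ and $J'$ with good $S_1$, this holds for $(Y_J^\sigma,Y_J^\tau)$. Under this second conditioning all $\hat Z^\sigma$ are fixed.

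Let $\phi$ and $\chi$ be bounded continuous real functions on $\mathbb K^{r,r}$, where $\phi$ has Gaussian mean zero. Expanding the squares, we see that

$$\frac1{|\Sigma_+|}\sum_{\sigma\in\Sigma_+}\phi(X_{J'}^\sigma)\qquad\text{and}\qquad\frac1{|\Sigma_+|}\sum_{\sigma\in\Sigma_+}\chi(\hat Z^\sigma)\,\phi(Y_J^\sigma), \tag{16}$$

multiplied by the indicator of $\mathcal G$, tend to zero in mean square.

Let $\phi$ run through a countable convergence determining class of functions, each centered by its Gaussian mean. Let $\chi$ run through a countable set which contains $1$ and is dense in the continuous functions on the closed unit ball. The event in the assertion has probability greater than $1/(2r)$. By a diagonal argument, we can therefore select in each counterexample a pair $(J,J')$ from this event such that all these means (16) tend to zero.

Keep these pairs fixed and draw $\sigma$ uniformly from $\Sigma_+$. Then $X_{J'}^\sigma$ and $Y_J^\sigma$ converge in law to standard Gaussian matrices. Since $j_i$ is $\eta$-typical, $x^\sigma_{j_i}$ converges in law to a standard Gaussian vector. Thus the quadruples

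$$(x^\sigma_{j_i},\,X_{J'}^\sigma,\,Y_J^\sigma,\,\hat Z^\sigma)$$

are tight, and a subsequence converges in law to some $(x,X,Y,\hat Z)$. The second limit in (16) shows that $Y$ and $\hat Z$ are independent. The set of quadruples for which $Y$ is singular or (14) holds is closed. By (15), it has probability one in the limit. Since $Y$ is almost surely invertible, this contradicts Proposition 6.1. □

*Proof of Theorem 3.3.* Fix $r\ge2$ and take $\eta$ from Proposition 6.2. Let $\pi$ be the probability that $S$ is singular. By Proposition 6.2,

$$\pi\le\frac\pi2+\mathbb P(\mathcal G\text{ fails})+\mathbb P\big(S_0\text{ is }\eta\text{-good and no index in }J\text{ is }\eta\text{-typical}\big).$$

By Proposition 5.2, applied to the given family and to its complement, $\mathcal G$ holds w.o.p. Given only $S_0$, the tuple $J$ is uniformly distributed among the tuples of distinct indices outside $S_0$. By property (b), the last probability is therefore at most $N^{-cr/5}$. Consequently,

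$$\pi=O(N^{-cr/5}).$$

Since $r$ is arbitrary, this proves Theorem 3.3, and with it Theorems 2.1 and 2.2. □
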